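# Sharp Bounds on the Distance From Weakly Convex Regularizers to MMSE Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pritchard and Parhi showed that the implicit regularizer of a minimum-mean-squared-error (MMSE) denoiser under Gaussian noise is 1-weakly convex, and based their plug-and-play convergence rate on this fact. We determine how far this description can be strengthened. Fix the noise level $\sigma$, and consider closed 1-weakly convex functions that satisfy a necessary integrability condition. In dimension one, each of them is uniformly within $\frac12\sigma^2\log 2$ of an MMSE regularizer, up to an additive constant, and this bound is optimal. In dimension $n\ge2$, the distance can be infinite. For $G$-Lipschitz functions with $T=G^2/(n\sigma^2)\ge e$, its worst-case value is
$$\tfrac{n-1}{4}\,\sigma^2\log\frac{T}{\log T}+O_n(\sigma^2).$$
For convex $G$-Lipschitz functions, the same formula holds with $T=G/(\sigma\sqrt n)\ge e$.

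## I. Introduction

A linear inverse problem asks for a signal $\overline x\in\mathbb R^n$ given noisy measurements $y=A\overline x+\epsilon$. A standard approach minimizes
$$F(x)=f(x)+g(x),$$
where $f$ measures agreement with $y$ and $g$ is a regularizer. The regularizer may be designed, learned, or inherited from a denoiser. This paper asks which regularizers can be inherited, approximately, from an optimal denoiser.

### A. Plug-and-Play Methods

Plug-and-play (PnP) methods [2] use a denoiser in place of a proximal operator. Let $X\sim p$ and $Z=X+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2I)$. With the MMSE denoiser $\psi_\sigma(z)=\mathbb E[X\mid Z=z]$, PnP proximal gradient descent reads
$$x_{k+1}=\psi_\sigma(x_k-\nabla f(x_k)).\tag{1}$$
Gribonval [3] proved that $\psi_\sigma$ is the proximal operator of a function $\phi_{\rm MMSE}$. Pritchard and Parhi [1] wrote this function as an upper Moreau envelope and deduced that it is 1-weakly convex. From this they obtained an $O(1/\sqrt K)$ stationarity rate for (1) when $f$ is $L$-smooth with $L<1$.

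To see how much more can be said about $\phi_{\rm MMSE}$, we study the converse. An exact converse fails, because $\phi_{\rm MMSE}$ is smooth on its domain. We therefore measure the uniform distance from a 1-weakly convex function to the set of MMSE regularizers at noise level $\sigma$. No further property of MMSE regularizers can exclude that function by a larger margin.

### B. Related Works

Proximal operators are characterized in [4]. Weakly convex regularizers appear in the analysis of proximal denoisers [5] and are learned directly in [6]. Recent work on MMSE regularizers starts from a prior and studies what happens as the noise level changes [7]–[9]. Here the noise level and the regularizer are given, and the prior is free.

For convex $g$, Darbon and Langlois [10] compare $\operatorname{prox}_g$ with the MMSE denoiser of the particular prior proportional to $e^{-g/\sigma^2}$. By duality, our question concerns the approximation of convex functions by logarithms of Laplace transforms. Calafiore, Gaubert and Possieri [11] show that log-sum-exp functions approximate convex functions as the temperature tends to zero. Their argument, combined with polyhedral approximation [12], [13], gives an error of $\frac n2\sigma^2\log(1/\sigma)+O(\sigma^2)$ for Lipschitz functions on a bounded set.

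In one variable, approximation of log-convex functions within a bounded factor by positive power series goes back to Erdős and Kővári [14] and Clunie and Kővári [15]. We do not know of an earlier sharp factor for Laplace transforms, or of matching bounds in higher dimensions.

### C. Contributions

All results concern *admissible* regularizers: closed, 1-weakly convex, and integrable in the sense of Definition II.3. Distances are uniform over $\mathbb R^n$ and ignore additive constants.

- **The exact constant in dimension one.** The worst-case distance is $\frac12\sigma^2\log2$, with no Lipschitz assumption (Theorem III.1). For separable regularizers on $\mathbb R^n$, it is exactly $n$ times this value (Corollary III.2).
- **An obstruction in every dimension $n\ge2$.** MMSE regularizers obey an inequality that weak convexity does not imply (Lemma III.3). It gives a logarithmic lower bound for Lipschitz regularizers and places the indicator of a ball at infinite distance (Theorem III.4).
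- **A matching construction.** For Lipschitz regularizers and $n\ge2$, we match the lower bound up to $O_n(\sigma^2)$ (Theorem III.7). As $\sigma\to0$ with $n$ and the Lipschitz constant fixed, the leading term is $\frac{n-1}2\sigma^2\log(1/\sigma)$. It is halved for $\rho$-weakly convex functions with any fixed $\rho\in[0,1)$ (Corollary III.8).

## II. Preliminaries

We write $C$ for absolute constants and $C_n$ for constants depending only on $n$. Both may change from line to line. A function is *closed* if it is proper and lower-semicontinuous.

**Definition II.1 (Moreau envelopes and weak convexity).** For $\gamma>0$, the lower and upper Moreau envelopes of $g$ are
$$M_\gamma g(z)=\inf_x\Big\{g(x)+\tfrac1{2\gamma}\|x-z\|^2\Big\},\qquad M^\gamma g(x)=\sup_z\Big\{g(z)-\tfrac1{2\gamma}\|x-z\|^2\Big\}.$$
The set of minimizers in $M_1g(z)$ is $\operatorname{prox}_g(z)$. The function $g$ is *$\rho$-weakly convex* if $g+\frac\rho2\|\cdot\|^2$ is convex.

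Let $p_Z$ be the density of $Z$, and put $f_Z=-\log p_Z$.

**Theorem II.2 ([3] and [1, Theorem III.2]).** *Suppose that $p$ is not supported on a hyperplane. Then $\psi_\sigma=\operatorname{prox}_{\phi_{\rm MMSE}}$, where $\phi_{\rm MMSE}$ is infinite outside $\psi_\sigma(\mathbb R^n)$ and agrees on that set, up to a constant, with the 1-weakly convex function*
$$\phi_p:=\sigma^2M^{\sigma^2}f_Z.$$

We call $\phi_p$ the *MMSE regularizer* of $p$, for any probability measure $p$.

**Definition II.3 (Admissibility and distance).** A closed 1-weakly convex function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is *admissible* if $\int e^{-M_1g(z)/\sigma^2}dz<\infty$. Its *distance* $d_\sigma(g)$ is the infimum of all $\delta$ for which some prior $p$ and constant $c$ satisfy
$$g-\delta\le\phi_p+c\le g+\delta\quad\text{on }\mathbb R^n.\tag{2}$$

The integrability condition is necessary for (2), because $M_1\phi_p=\sigma^2f_Z$ and $p_Z$ is a probability density. Every norm is admissible.

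Replacing $g$ by $\sigma^{-2}g(\sigma\,\cdot)$ and $X$ by $X/\sigma$ sets the noise level to one. This preserves weak convexity, divides Lipschitz constants by $\sigma$, and divides distances by $\sigma^2$. **In all lemmas and proofs we take $\sigma=1$.** Put
$$u=g+\tfrac12\|\cdot\|^2,\qquad \Lambda=u^*=\tfrac12\|\cdot\|^2-M_1g,$$
where $*$ denotes convex conjugation. For admissible $g$, the convex function $\Lambda$ is finite almost everywhere, and hence everywhere. For a positive measure $\mu$, write $\mathcal L\mu(z)=\int e^{\langle x,z\rangle}\mu(dx)$.

**Lemma II.4.** *Let $g$ be admissible and $\kappa\ge1$. Then (2) can be achieved with $\delta=\frac12\log\kappa$ if and only if some positive measure $\mu$ satisfies*
$$e^{\Lambda}\le\mathcal L\mu\le\kappa e^{\Lambda}\quad\text{on }\mathbb R^n.\tag{3}$$

*Proof.* Given $p$, set $\mu(dx)=(2\pi)^{-n/2}e^{-\|x\|^2/2}p(dx)$. Then $f_Z=\frac12\|\cdot\|^2-\log\mathcal L\mu$, so
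$$\phi_p+\tfrac12\|\cdot\|^2=(\log\mathcal L\mu)^*,\qquad\psi_1=\nabla\log\mathcal L\mu.\tag{4}$$
Conjugation is an order-reversing involution on closed convex functions, and it negates additive constants. Thus (2) and (3) are equivalent after multiplying $\mu$ by a constant.

It remains to check that a measure satisfying (3) comes from a prior, up to such a constant. This holds because
$$(2\pi)^{n/2}\int e^{\|x\|^2/2}\mu(dx)=\int e^{-\|z\|^2/2}\mathcal L\mu(z)\,dz\le\kappa\int e^{-M_1g}<\infty.\qquad\blacksquare$$

If $g$ is finite and (2) holds, then $(\log\mathcal L\mu)^*$ has a subgradient everywhere. By (4), the denoiser is then onto. Hence $p$ is non-degenerate, and $\phi_p$ is the function $\phi_{\rm MMSE}$ of [1], up to a constant.

**Lemma II.5.** *Let $\mathcal O$ be an open neighborhood of the origin, and suppose that $\limsup_k\mathcal L\mu_k(z)<\infty$ for each $z\in\mathcal O$. Then a subsequence of $(\mathcal L\mu_k)$ converges on $\mathcal O$ to $\mathcal L\mu$ for some positive measure $\mu$.*

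*Proof.* For $z\in\mathcal O$ and small $t>0$, use
$$e^{\langle x,z\rangle+t\|x\|_\infty}\le\sum_{i,\pm}e^{\langle x,z\pm te_i\rangle}.$$
At $z=0$ this gives bounded mass and tightness for large $k$, so a subsequence converges weakly. At a general $z$ it gives uniform integrability of $e^{\langle\cdot,z\rangle}$ for large $k$. $\blacksquare$

## III. Main Results

We first settle dimension one, and then prove the lower and upper bounds in higher dimensions.

### A. The Exact Constant in Dimension One

**Theorem III.1.** *For every admissible $g$ on $\mathbb R$, some prior satisfies (2) with $\delta=\frac12\sigma^2\log2$. There is an admissible $g$ with $d_\sigma(g)=\frac12\sigma^2\log2$.*

The first two steps of the proof follow the classical alternation theory for positive exponential sums [16]. The sharp constant comes from the third.

*Proof.* By Lemmas II.4 and II.5, it suffices to obtain (3) with $\kappa=2$ on each interval $I=[-R,R]$.

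*Step 1: an optimal measure.* Let $\kappa$ be the infimum of the factors achievable on $I$. Lemma II.5, applied to a minimizing sequence, gives a measure $\mu$ that achieves $\kappa$ on $(-R,R)$. Monotone and dominated convergence extend the inequalities to the endpoints. Put $U=e^{-\Lambda}\mathcal L\mu$. We may assume $\kappa>1$.

Consider the convex cone in $C(I)$ of functions $e^{-\Lambda}\mathcal L\nu$, where $\nu\ge0$ and $\mathcal L\nu$ is finite on $I$. By optimality, it is disjoint from the open convex set $\{V\in C(I):1<V<\kappa\}$. The Hahn–Banach theorem gives a nonzero signed measure $\gamma$ on $I$ whose integral is nonnegative on the cone and negative on the open set.

The function $U$ belongs to the cone and to the closure of the open set. Therefore
$$0=\int U\,d\gamma=\sup_{1\le V\le\kappa}\int V\,d\gamma=\kappa\gamma^+(I)-\gamma^-(I).$$
It follows that $U=\kappa$ on $\operatorname{supp}\gamma^+$ and $U=1$ on $\operatorname{supp}\gamma^-$. Moreover, the function
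$$E(x)=\int e^{xz-\Lambda(z)}\gamma(dz)$$
is nonnegative and satisfies $\int E\,d\mu=0$. Hence it vanishes on $\operatorname{supp}\mu$.

*Step 2: counting atoms.* The supports of $\gamma^+$ and $\gamma^-$ are disjoint and compact, so they form finitely many consecutive blocks of alternating sign. The outer blocks determine the sign of $E$ near $\pm\infty$, so they are positive. Thus, for some $k$, there are $k+1$ positive blocks and $k$ negative blocks.

Choose points $t_1,\dots,t_{2k}$ separating the blocks. Then
$$\prod_{i=1}^{2k}\Big(\frac d{dx}-t_i\Big)E(x)=\int\prod_{i=1}^{2k}(z-t_i)\,e^{xz-\Lambda(z)}\gamma(dz)>0.$$
By Rolle's theorem, each factor removes at most one real zero, counted with multiplicity. Thus $E$ has at most $2k$ real zeros. Each has multiplicity at least two, so $\mu$ consists of at most $k$ atoms.

*Step 3: a common median.* Choose one point $y$ in each positive block. Each probability measure $e^{xy}\mu(dx)/\mathcal L\mu(y)$ has a median among the atoms of $\mu$. There are $k+1$ chosen points and at most $k$ atoms, so two points $y<y'$ share a median $m$.

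Choose $z\in\operatorname{supp}\gamma^-$ between them, and let $s\in\partial\Lambda(z)$. If $m\le s$, then
$$\kappa e^{\Lambda(y')}=\mathcal L\mu(y')\le2\int_{x\le m}e^{xy'}\mu(dx)\le2e^{m(y'-z)}\mathcal L\mu(z)\le2e^{s(y'-z)+\Lambda(z)}\le2e^{\Lambda(y')}.$$
If $m>s$, the same chain holds with $y$ in place of $y'$ and the integral taken over $x\ge m$. In both cases $\kappa\le2$.

*Step 4: sharpness.* Let $g(x)=-x^2/2$ on $[-1,1]$, and let $g=\infty$ elsewhere. This function is admissible, with $\Lambda(z)=|z|$. The upper bound in (3) confines $\mu$ to $[-1,1]$. Letting $z\to\pm\infty$ in the lower bound gives $\mu(\{1\})\ge1$ and $\mu(\{-1\})\ge1$. Evaluating at $z=0$ gives $\kappa\ge2$. $\blacksquare$

**Corollary III.2.** *Among functions $g(x)=\sum_{i=1}^ng_i(x_i)$ with admissible $g_i$, the largest value of $d_\sigma(g)$ is $\frac n2\sigma^2\log2$.*

*Proof.* A product prior gives the upper bound. For $\Lambda(z)=\|z\|_1$, the argument of Step 4 puts mass at least one on every vertex of $[-1,1]^n$, so $\kappa\ge2^n$. $\blacksquare$

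### B. A Lower Bound in Higher Dimensions

For the rest of this section, let $n\ge2$ and $a=(n-1)/2$. For $G>0$ and $\rho\in[0,1]$, let $\mathcal W(G,\rho)$ be the class of admissible, $G$-Lipschitz, $\rho$-weakly convex functions. Define
$$\ell=\min\Big\{G,\ \sigma\sqrt{\tfrac n{1-\rho}}\Big\},\qquad T=\frac{G\ell}{n\sigma^2},\tag{5}$$
with $\ell=G$ when $\rho=1$.

The obstruction is that the logarithm of a Laplace transform cannot follow a round cone closely.

**Lemma III.3.** *Let $T\ge e$. If $\kappa^{-1}e^{\|z\|}\le\mathcal L\mu(z)\le e^{\|z\|}$ whenever $\|z\|\le nT$, then $\kappa\ge C^{-n}(T/\log T)^a$.*

*Proof.* Let $\theta$ be uniform on the unit sphere, and put $\Omega(t)=\mathbb Ee^{t\theta_1}$ for $t\ge0$. This function is increasing. We first show that
$$C^{-n}\le e^{-t}(1+t/n)^a\,\Omega(t)\le C^n.\tag{6}$$
For $0<s\le2$, the spherical cap $\{1-\theta_1\le s\}$ has probability between $C^{-n}s^a$ and $C^ns^a$. The cap with $s=n/(n+t)$ gives the lower bound in (6). The upper bound is immediate for $t\le n$. For $t>n$, it follows from
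$$e^{-t}\Omega(t)\le\sum_{j\ge1}e^{-n(j-1)}C^n(jn/t)^a.$$

Now put $\lambda=1+\log T$, $\bar r=nT$, $r=\bar r/\lambda$ and $t_0=1+n/r$. Averaging the hypothesis over spheres gives
$$\mu(\mathbb R^n)\le1,\qquad\int\Omega(r\|x\|)\,d\mu\ge\kappa^{-1}e^r,\qquad\int\Omega(\bar r\|x\|)\,d\mu\le e^{\bar r}.$$
For $t\le t_0$, (6) yields
$$\Omega(rt)\le\Omega(r+n)\le C^ne^r(\lambda/T)^a.$$
For $t>t_0$, it yields
$$\frac{\Omega(rt)}{\Omega(\bar rt)}\le C^n\lambda^ae^{-(\bar r-r)t_0}=C^n\lambda^ae^{r-\bar r}T^{-n}.$$
Splitting $\int\Omega(r\|x\|)\,d\mu$ at $\|x\|=t_0$, we obtain $\kappa^{-1}\le C^n(\lambda/T)^a$. Finally, $\lambda\le2\log T$. $\blacksquare$

**Theorem III.4.** *Let $n\ge2$. If $T\ge e$ in (5), then some $g\in\mathcal W(G,\rho)$ satisfies*
$$d_\sigma(g)\ge\tfrac{n-1}4\,\sigma^2\log\frac T{\log T}-Cn\sigma^2.$$
*Moreover, the function equal to zero on a closed Euclidean ball of positive radius and to $\infty$ elsewhere is admissible and has infinite distance.*

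*Proof.* Take
$$g(x)=-\tfrac\rho2\min\{\|x\|,\ell\}^2+G(\|x\|-\ell)_+.$$
This function is $G$-Lipschitz because $\rho\ell\le G$. It is $\rho$-weakly convex because
$$g(x)+\tfrac\rho2\|x\|^2=\max\big\{0,\ G(\|x\|-\ell)+\tfrac\rho2(\|x\|^2-\ell^2)\big\}.$$
It is admissible because it grows linearly and $M_1g\ge g-G^2/2$.

We have $u(x)\ge G(\|x\|-\ell)_+$ everywhere. On the sphere $\|x\|=\ell$, we have $u(x)=\frac{1-\rho}2\ell^2\le n/2$. Hence
$$\ell\|z\|-n/2\le\Lambda(z)\le\ell\|z\|\qquad\text{for }\|z\|\le G.$$
Suppose that (3) holds. Since $G\ell=nT$, the image of $\mu/\kappa$ under $x\mapsto x/\ell$ satisfies the hypothesis of Lemma III.3 with factor $\kappa e^{n/2}$. Lemma II.4 gives the first claim.

For the second, translate the ball to the origin and let $s$ be its radius. Here $s\|z\|-s^2/2\le\Lambda(z)\le s\|z\|$ for all $z$. This proves admissibility. If (3) held, Lemma III.3 would apply with the fixed factor $\kappa e^{s^2/2}$ for every $T$, which is impossible. $\blacksquare$

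### C. A Matching Upper Bound

Let $g$ be admissible and Lipschitz, and fix a selection $P(z)\in\operatorname{prox}_g(z)$. Define
$$D(x,z)=u(x)+\Lambda(z)-\langle x,z\rangle=g(x)+\tfrac12\|x-z\|^2-M_1g(z).$$
Then $D\ge0$ and $D(P(z),z)=0$. The difference $D(\cdot,z')-D(\cdot,z)$ is affine, with gradient $z-z'$.

Given a base point $z_0$, divide $\mathbb R^n$ into the *layers*
$$Y_j=\{z:\ n(j-1)\le D(P(z),z_0)<nj\},\qquad j\ge1.$$
Call $Q\subset Y_j$ a *cell* if $D(P(z),z')\le53n$ for all $z,z'\in Q$. We will place atoms at points $P(z)+v(z)$, for a displacement map $v:\mathbb R^n\to\mathbb R^n$. The *cost* of a cell $Q\subset Y_j$ is
$$e^{(54-j)n}\sup_{z,z'\in Q}e^{-\langle v(z),z'-z_0\rangle}.\tag{7}$$

The next lemma combines the minimax theorem with a normalization familiar from covering lemmas in kernel regression [17].

**Lemma III.5.** *Fix a map $v$. Suppose that, for every $z_0$, the layers can be partitioned into cells of total cost at most $\kappa$. Then (3) holds for some $\mu$.*

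*Proof.* For a finitely supported probability measure $\alpha$, put
$$\xi(z)=P(z)+v(z),\qquad V(x)=\sum_{z'}\alpha(z')e^{-D(x,z')}.$$
For each $z$ in the support of $\alpha$, place mass $\alpha(z)e^{-u(\xi(z))}/V(\xi(z))$ at $\xi(z)$. Call the resulting measure $\mu_\alpha$. Then
$$e^{-\Lambda(z_0)}\mathcal L\mu_\alpha(z_0)=\sum_z\alpha(z)\frac{e^{-D(\xi(z),z_0)}}{V(\xi(z))}.\tag{8}$$
The $\alpha$-average of (8) over $z_0$ equals one.

To bound (8) at an arbitrary $z_0$, consider one cell $Q$ and keep only the terms $z'\in Q$ in $V$. The contribution of $Q$ is at most the supremum, over $z,z'\in Q$, of
$$e^{D(\xi(z),z')-D(\xi(z),z_0)}=e^{D(P(z),z')-D(P(z),z_0)-\langle v(z),z'-z_0\rangle}.$$
This is at most (7). Thus $\mathcal L\mu_\alpha\le\kappa e^\Lambda$ everywhere.

Now fix a finite set $B\subset\mathbb R^n$. Consider the vectors $(e^{-\Lambda(z)}\mathcal L\mu(z))_{z\in B}$, as $\mu$ ranges over measures with $\mathcal L\mu\le\kappa e^\Lambda$ everywhere. They form a bounded convex set. For every probability measure $\alpha$ on $B$, this set contains a vector with $\alpha$-average one. By the minimax theorem, its closure contains a vector whose entries are all at least one.

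Let $B$ increase to a countable dense set, with approximation errors tending to zero. Lemma II.5 and continuity give (3). $\blacksquare$

The following covering lemma produces the exponent $a=(n-1)/2$. Its proof adapts the device of displacing points along their normals [12], [13]. A *slab* is the region between two parallel hyperplanes.

**Lemma III.6.** *Let $N=RH/n\ge1$ and $1/N\le w\le1$. Consider a family of pairs $(x,\zeta)$ with the following properties:*

1. *All the points $x$ lie in one ball of radius $R$ and one slab of half-width $wR$.*
2. *Every $\zeta$ satisfies $\|\zeta\|\le H$.*
3. *Any two pairs satisfy $\langle\zeta,x'-x\rangle\le n$.*

*Then the family splits into at most $C^nw^{1/8}N^a$ classes, within each of which $\langle\zeta',x'-x\rangle\le52n$.*

*Proof.* Translate one of the points $x$ to the origin, and rotate so that the slab is normal to the first axis. Multiply $x_1$ by $w^{-1/2}$ and $\zeta_1$ by $w^{1/2}$. Then divide $x$ by $R$ and multiply $\zeta$ by $R/n$. Now
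$$\|x\|\le3,\quad|x_1|\le2\sqrt w,\quad\|\zeta\|\le N,\quad|\zeta_1|\le N\sqrt w,\quad\langle\zeta,x'-x\rangle\le1,$$
and the goal is $\langle\zeta',x'-x\rangle\le52$.

The pairs with $\|\zeta\|\le1$ form one class, and $1\le w^{1/8}N^a$. Sort the others into the ranges $r/2<\|\zeta\|\le r$, where $r=2^{-k}N>1$ and $k\ge0$.

Fix a range, and put $h=r^{-1/2}$ and $\theta=\zeta/\|\zeta\|$. Then $\langle\theta,x'-x\rangle\le2h^2$. Expanding the square shows that, for $s,s'\in[1,2]$,
$$\|x+s\theta-x'-s'\theta'\|^2\ge\|x-x'\|^2+\|\theta-\theta'\|^2+(s-s')^2-16h^2.\tag{9}$$

Choose a maximal $5h$-separated set of the points $(x,\theta)\in\mathbb R^{2n}$, and let $m$ be its size. Let $s$ run over a grid in $[1,2]$ with spacing $5h$ and at least $1/(5h)$ points. By (9), the resulting points $x+s\theta$ are $3h$-separated.

Since $h\le\min\{1,2^k\sqrt w\}$, the balls of radius $h$ around these points lie in $\{y:\|y\|\le6,\ |y_1|\le7\cdot2^k\sqrt w\}$. Comparing volumes gives
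$$m\le C^n\min\{1,2^k\sqrt w\}\,h^{1-n}\le C^nw^{1/8}N^a\,2^{k(1/4-a)},$$
where we used $\min\{1,t\}\le t^{1/4}$. This is summable in $k$ because $a\ge1/2$.

Assign each pair to a point of the separated set within distance $5h$. Two pairs with the same assignment satisfy $\|x-x'\|^2+\|\theta-\theta'\|^2\le100h^2$. Therefore
$$\langle\theta',x'-x\rangle\le\langle\theta,x'-x\rangle+50h^2\le52h^2.$$
Multiplying by $\|\zeta'\|\le h^{-2}$ completes the proof. $\blacksquare$

**Theorem III.7.** *Let $n\ge2$, and suppose that $T\ge e$ in (5). Every $g\in\mathcal W(G,\rho)$ satisfies both*
$$d_\sigma(g)\le\tfrac{n-1}4\,\sigma^2\log T+Cn\sigma^2\tag{10}$$
*and*
$$d_\sigma(g)\le\tfrac{n-1}4\,\sigma^2\log\frac T{\log T}+C_n\sigma^2.\tag{11}$$

*Proof. Step 1: covering the layers.* Note that $G^2\ge G\ell=nT$. Lipschitz continuity and weak convexity give, respectively,
$$D(x,z_0)\ge\tfrac12\|x-z_0\|^2-G\|x-z_0\|,\qquad D(x,z_0)\ge\tfrac{1-\rho}2\|x-P(z_0)\|^2.$$
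The first inequality implies $\|x-z_0\|\le2G+\sqrt{2D(x,z_0)}$. In particular, $\|P(z)-z\|\le2G$ for all $z$. Consequently, for $j\ge1$,
$$D(x,z_0)\le nj\ \Longrightarrow\ \|x-P(z_0)\|\le6\ell\sqrt j,\tag{12}$$
$$z\in Y_j\ \Longrightarrow\ \|z-z_0\|\le4G+\sqrt{2nj}\le6G\sqrt j.\tag{13}$$

Associate with $z\in Y_j$ the pair $(x,\zeta)=(P(z),z-z_0)$. Any two such pairs satisfy
$$0\le D(x',z)=D(x',z_0)-D(x,z_0)-\langle\zeta,x'-x\rangle.$$
This gives $\langle\zeta,x'-x\rangle\le n$. With the pairs exchanged, it also gives $D(x,z')\le n+\langle\zeta',x'-x\rangle$. Hence Lemma III.6 applies with $R=6\ell\sqrt j$, and its classes are cells. We obtain three counts.

- **(a)** The layer $Y_j$ splits into at most $C^n(jT)^a$ cells.
- **(b)** Let $1/T\le w\le1$. A subset of $Y_j$ whose image under $P$ lies in a slab of half-width $w\ell$ splits into at most $C^nw^{1/8}(jT)^a$ cells.
- **(c)** Let $H\ge n/\ell$. A subset of $Y_j$ on which $\|z-z_0\|\le H$ splits into at most $C^n(j\ell H/n)^a$ cells.

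Take $v=0$. By (a), the total cost is at most
$$\sum_{j\ge1}C^n(jT)^ae^{(54-j)n}\le C^nT^a.$$
Lemmas III.5 and II.4 give (10).

*Step 2: displacing the atoms.* To gain the factor $(\log T)^a$, we push atoms outward from the large regions on which $u$ is nearly affine. In view of (10), we may assume that $T$ exceeds a constant depending only on $n$. Set
$$\lambda=\log T,\qquad J=\lceil\lambda\rceil,\qquad\eta=\frac1{32n},\qquad\beta=\frac\eta{64}.$$

For $b\in\mathbb R^n$, the set $S(b)=\{x:D(x,b)\le nJ\}$ is a convex body. By (12), its diameter is at most $12\ell\sqrt J$. Tile $\mathbb R^n$ by cubes of side $\ell T^{-\eta}$, and call $b$ *wide* if $S(b)$ contains a tile.

If $P(z)\in S(b)$ for some wide $b$, choose one such point $b(z)$ and put
$$v(z)=\frac{\beta\lambda}G\cdot\frac{z-b(z)}{\|z-b(z)\|}.$$
Put $v(z)=0$ if there is no such point, or if $z=b(z)$. This map does not depend on $z_0$.

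Fix $z_0$. We must show that the total cost is at most $C_n(T/\lambda)^a$. By (13), for $z'\in Y_j$,
$$|\langle v(z),z'-z_0\rangle|\le4\beta\lambda+\beta\lambda\sqrt{2j/T}\le4\beta\lambda+j.$$
Since $n\ge2$, every cell in $Y_j$ therefore costs at most
$$C_nT^{4\beta}e^{-j}.\tag{14}$$
By (a), the layers $j>J$ cost at most $C_nT^{a+4\beta-1/2}$ in total, which is small enough. From now on, $j\le J$, so $P(Y_j)\subset S(z_0)$.

*Step 3: $z_0$ is not wide.* In this case $S(z_0)$ contains no ball of radius $\sqrt n\,\ell T^{-\eta}$. John's theorem says that a convex body contains an ellipsoid whose dilation by $n$ about its center contains the body. Hence $S(z_0)$ lies in a slab of half-width $n^{3/2}\ell T^{-\eta}$. By (b) and (14), the remaining layers cost at most
$$C_nT^{a+4\beta-\eta/8}=C_nT^{a-\eta/16},$$
which is again small enough.

*Step 4: $z_0$ is wide, exceptional points.* Now $b(z)$ is defined throughout the remaining layers. Call $z$ *exceptional* if $\|b(z)-z_0\|>G/\lambda$.

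For each exceptional $z$, choose a tile in $S(b(z))$, and group the points by their tiles. Since $S(b(z))$ meets $S(z_0)$, these tiles lie within $18\ell\sqrt J$ of $P(z_0)$. There are thus at most $C_nJ^{n/2}T^{n\eta}$ groups.

Fix a group and a member $z_*$, and write $b_*=b(z_*)$. For any member $z$, the affine function $D(\cdot,b_*)-D(\cdot,b(z))$ has absolute value at most $nJ$ on the common tile. Its gradient therefore has norm at most $2nJT^\eta/\ell$. Both the tile and $P(z)$ lie in $S(b(z))$, so
$$D(P(z),b_*)\le C_nJ^{3/2}T^\eta.$$

It follows that the affine function $D(\cdot,b_*)-D(\cdot,z_0)$ has absolute value at most $C_nJ^{3/2}T^\eta$ at $P(z)$. Its gradient has norm greater than $G/\lambda$. Thus $P$ maps the whole group into a slab of half-width
$$C_nJ^{3/2}T^\eta\lambda/G\le C_nJ^{5/2}T^{\eta-1}\ell\le T^{-1/2}\ell.$$
By (b) and (14), all exceptional points together cost at most
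$$C_nJ^{n/2}T^{a+n\eta-1/16+4\beta}=C_nJ^{n/2}T^{a-1/32+4\beta}\le C_n(T/\lambda)^a.$$

*Step 5: $z_0$ is wide, remaining points.* These points satisfy $\|b(z)-z_0\|\le r_0/8$, where $r_0=8G/\lambda$. By (c), those in $Y_j$ with $\|z-z_0\|\le r_0$ form at most $C_n(jT/\lambda)^a$ cells. Each costs at most $C_ne^{-j}$, because $\|v(z)\|r_0\le8\beta$.

For $r=2^kr_0$ with $k\ge0$, split the shell $r<\|z-z_0\|\le2r$ into $C_n$ pieces of diameter at most $r/4$. If $z,z'$ are non-exceptional points in the same piece, then
$$\langle v(z),z'-z_0\rangle\ge\frac{\beta\lambda}G\Big(\|z-b(z)\|-\|z'-z\|-\|b(z)-z_0\|\Big)\ge\frac{\beta\lambda r}{2G}=4\beta2^k.$$
Apply (c) to the non-exceptional points of each piece in each layer. The total cost in this step is at most
$$C_n(T/\lambda)^a\sum_{j\ge1}j^ae^{-j}\Big(1+\sum_{k\ge0}2^{ka}e^{-4\beta2^k}\Big)\le C_n(T/\lambda)^a.$$
Lemmas III.5 and II.4 now give (11). $\blacksquare$

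Theorems III.4 and III.7 together determine the worst-case distance.

**Corollary III.8.** *Let $n\ge2$ and $\rho\in[0,1]$, and suppose that $T\ge e$ in (5). Then*
$$\Big|\sup_{g\in\mathcal W(G,\rho)}d_\sigma(g)-\tfrac{n-1}4\,\sigma^2\log\frac T{\log T}\Big|\le C_n\sigma^2.$$
*As $\sigma\to0$ with $n$, $G$ and $\rho$ fixed, the supremum is asymptotic to $\frac{n-1}2\sigma^2\log(1/\sigma)$ if $\rho=1$, and to $\frac{n-1}4\sigma^2\log(1/\sigma)$ if $\rho<1$.*

## IV. Examples

### A. Sparsity-Promoting Regularizers

The hard regularizer in Theorem III.4 has a crease along a sphere. Finitely many flat creases do not produce a logarithm.

**Corollary IV.1.** *Let $g(x)=\|Wx\|_1$, where $W\in\mathbb R^{m\times n}$ is injective. Then $d_\sigma(g)\le Cm\sigma^2$, whatever the size of the entries of $W$.*

*Proof.* The subdifferential $\partial g(x)$ depends only on the sign pattern of $Wx$. Suppose that $x=P(z)$ and $x'=P(z')$ have the same pattern. Then $z'-x'$ is a subgradient of $g$ at both points. Hence $g(x)-g(x')=\langle z'-x',x-x'\rangle$, which gives $D(x,z')=\frac12\|x-x'\|^2$.

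By convexity of $g$, the set $P(Y_j)$ lies in a ball of radius $\sqrt{2nj}$. Cover this ball by $(C\sqrt j)^n$ sets of diameter $\sqrt n$, and subdivide by sign pattern. This splits $Y_j$ into at most $3^m(C\sqrt j)^n$ cells. Lemma III.5 with $v=0$ gives $\kappa\le3^mC^n$, and $n\le m$. $\blacksquare$

### B. Plug-and-Play Iterates

If (2) holds, then $\psi_\sigma(z)$ minimizes $g+\frac12\|\cdot-z\|^2$ to within $2\delta$. When $g$ is $\rho$-weakly convex with $\rho<1$, strong convexity gives
$$\sup_z\|\psi_\sigma(z)-\operatorname{prox}_g(z)\|\le2\sqrt{\delta/(1-\rho)}.$$

Suppose also that $g$ is Lipschitz and grows linearly, so that it is admissible at every noise level. Our priors then have $\delta\to0$ as $\sigma\to0$. For smooth $f$, any fixed number of iterates of (1) therefore converge to the proximal gradient iterates for $f+g$. A finite-horizon guarantee that is uniform over priors and noise levels must accommodate all of these trajectories.

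The lower bound of Theorem III.4 concerns regularizer values. It does not assert that the displayed bound on denoisers is sharp.

## V. Conclusion

We determined how closely weak convexity describes MMSE regularizers. For admissible functions of one variable, the description is accurate to $\frac12\sigma^2\log2$, and no smaller bound holds. For admissible Lipschitz functions in higher dimensions, its worst-case error is given by Corollary III.8 up to $O_n(\sigma^2)$. Without the Lipschitz assumption, the error can be infinite.

Two questions remain. The first is whether the constant $C_n$ in (11) can be taken linear in $n$, as it is in (10). The second is whether $d_\sigma(g)$ has a simple geometric expression for each individual regularizer.

## References

[1] H. Pritchard and R. Parhi, "Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers," arXiv:2510.27211, 2025.

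[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," in *Proc. IEEE GlobalSIP*, 2013.

[3] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vis.*, vol. 62, 2020.

[5] S. Hurault, A. Chambolle, A. Leclaire, and N. Papadakis, "Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter," arXiv:2311.01216, 2023.

[6] A. Goujon, S. Neumayer, and M. Unser, "Learning weakly convex regularizers for convergent image-reconstruction algorithms," *SIAM J. Imaging Sci.*, vol. 17, 2024.

[7] S. Hurault, "Convergent plug-and-play image restoration with annealed noise levels," arXiv:2609.32393, 2026.

[8] K. Liu, "Can one regularizer reproduce posterior means at two noise levels?" arXiv:2609.13926, 2026.

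[9] W. Liang, C. Wen, and J. Lu, "The prior-force family of implicit denoiser priors and its decisions in linear inverse problems," arXiv:2611.00183, 2026.

[10] J. Darbon and G. P. Langlois, "On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations," *J. Math. Imaging Vis.*, vol. 63, 2021.

[11] G. C. Calafiore, S. Gaubert, and C. Possieri, "Log-sum-exp neural networks and posynomial models for convex and log-log-convex data," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, 2020.

[12] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[13] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[14] P. Erdős and T. Kővári, "On the maximum modulus of entire functions," *Acta Math. Acad. Sci. Hungar.*, vol. 7, 1956.

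[15] J. Clunie and T. Kővári, "On integral functions having prescribed asymptotic growth. II," *Canad. J. Math.*, vol. 20, 1968.

[16] D. Braess, *Nonlinear Approximation Theory*. Springer, 1986.

[17] L. Devroye and T. J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation," *Ann. Statist.*, vol. 8, 1980.
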